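\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Identifiability results for random minima and maxima from dependent samples with Archimedean frailty copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Let $X_1,X_2,\ldots$ have a common continuous distribution $F$ and an Archimedean survival copula with completely monotone generator. Let $N$ be an independent positive sample size with finite variance and $P(N\geq2)>0$. None of these three objects is assumed to be known or parametric. We prove that the joint distribution of the random minimum $X_{1:N}$ and the random maximum $X_{N:N}$ determines $F$, the copula and the distribution of $N$, provided that $N$ can take an odd value greater than one, or never equals two, or the frailty of the copula has no atom at its left end point. Among models with bounded sample size, no such proviso is needed. When the frailty has zero in its support, the result extends to heterogeneous samples with proportional conditional hazards, if the proportionality constants are bounded and attain their infimum. This includes Kumaraswamy generalized samples with unequal second shape parameters under a Gumbel copula. Counterexamples show that the two separate distributions of the extremes do not suffice, and that a negatively dependent Frank pair has the same extremes as an independent sample of random even size.

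\section{Introduction}

Let $X_1,X_2,\ldots$ be lifetimes and let $N$ be a positive integer-valued random variable independent of them. Write $X_{1:N}=\min\{X_1,\ldots,X_N\}$ and $X_{N:N}=\max\{X_1,\ldots,X_N\}$. These are the first and last failure times in a batch of random size, the smallest and largest claims in a period, or the first and last activation times of latent causes of a disease \cite{Cooner}. For independent and identically distributed (i.i.d.) lifetimes, Shaked and Wong \cite{SW} and Bartoszewicz \cite{Bart} showed how orderings of the sample sizes or of the lifetimes pass to the random extremes.

A lifetime has the Kumaraswamy generalized distribution $\text{Kw-G}(x,\alpha,\gamma;G)$ of \cite{CC} if its survival function is $(1-G^{\alpha}(x))^{\gamma}$, where $G$ is a baseline distribution and $\alpha,\gamma>0$. Das and Balakrishnan \cite{DB} compared the random extremes of two Kw-G samples coupled by Archimedean copulas. In their setting the marginal distributions, the dependence and the sample size may all differ between the samples. They close by asking for measures that discriminate between such models.

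This raises a more basic question: can the extremes tell two such models apart at all? An early first failure may come from weak units, from many units, or from a lack of positive dependence. One extreme cannot separate these explanations. Indeed, in the model below, whatever copula and sample size are proposed, some marginal distribution reproduces any given continuous law of the minimum. Even the two separate laws of the minimum and the maximum do not determine the model (Counterexample \ref{cex1}). We show that their \emph{joint} law does, under the conditions stated in the abstract. For example, a model with identical marginals, a completely monotone generator, $EN^2<\infty$ and $P(N=3)>0$ is identified, although $N$ is never observed and there are no covariates.

The closest earlier results come from duration analysis and auction theory. Elbers and Ridder \cite{ER} identified a frailty model from a single duration by using covariates. Honor\'e \cite{Honore} dispensed with covariates when two durations share the frailty, which corresponds to $N\equiv2$ here. Hlibiciuc \cite{Hlib} recently described all bivariate laws with a given joint law of the minimum and maximum, again for $N\equiv2$. Song \cite{Song} identified the parent of an i.i.d.\ sample of unknown size from two order statistics counted from the same end. Freyberger and Larsen \cite{FL} allowed a common unobserved component as well, using the reserve price as a further measurement. Cho, Luo and Xiao \cite{CLX} needed only two order statistics, but took the sample size as known. In the last two works the individual noise is nonparametric, but the common component acts on a known scale. In an Archimedean model the noise is exponential and the scale is unknown. To our knowledge, identification from the two extremes with the scale, the dependence and the sample size all unknown has not been established before.

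Recovering the scale is the main difficulty. We study the minimum given that the maximum is very large. Identification through a limit is a familiar device \cite{ER}, as is the concentration of the frailty among long survivors \cite{AB}. When the frailty has zero in its support, our limit gives the scale explicitly. Otherwise it leaves an unknown analytic change of scale, which we remove by an arithmetic argument.

Section \ref{s2} collects the facts that we use. Section \ref{s3} contains the identification theorems, of which Theorem \ref{main} is the principal one, and two counterexamples. Section \ref{s4} gives applications and Section \ref{s5} lists what remains open.

\section{Preliminaries}\label{s2}

An Archimedean copula has the form $\psi(\phi(u_1)+\cdots+\phi(u_n))$, where the generator $\psi$ decreases continuously from $\psi(0)=1$ to $\psi(\infty)=0$ and $\phi=\psi^{-1}$. This is a copula for every $n$ if and only if $\psi$ is completely monotone \cite{Kim}. Complete monotonicity is therefore automatic when the sample size is unbounded. It means that $\psi(s)=Ee^{-sV}$ for a random variable $V>0$, called the frailty \cite{MO}. We write $\mu$ for the law of $V$ and $v_0$ for the left end point of its support.

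The Clayton and Gumbel copulas with positive dependence have gamma and positive stable frailties, so $v_0=0$. The independence copula and the positively dependent Frank, Ali--Mikhail--Haq and Joe copulas have integer-valued frailties with $v_0=1$.

We use three standard facts.
\begin{itemize}
\item[(F1)] (Uniqueness of Laplace transforms.) Let $\nu$ be a locally finite signed measure on $[0,\infty)$. If $\int z^{\xi}\nu(d\xi)$ converges absolutely and vanishes for all small $z>0$, then $\nu=0$.

\item[(F2)] For $k\in\{0,1\}$, the probability law proportional to $v^ke^{-vt}\mu(dv)$ converges weakly to the point mass at $v_0$ as $t\to\infty$. Indeed, before normalization the mass above $v_0+2\varepsilon$ is $O(e^{-(v_0+2\varepsilon)t})$, while the total mass is at least a positive multiple of $e^{-(v_0+\varepsilon)t}$.

\item[(F3)] (L\"uroth's theorem for polynomials; see \cite[Chapter 1]{Sch}.) A field between $\mathbb C$ and $\mathbb C(z)$ that contains a nonconstant polynomial equals $\mathbb C(u)$ for some polynomial $u$. Every polynomial in this field is a polynomial in $u$.
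\end{itemize}

\section{Main results}\label{s3}

We work with the following class of models.

\begin{assumption}\label{ass}
The sample size $N$ is a positive integer-valued random variable, independent of the $X_i$, with $p_n=P(N=n)$, $p_1<1$ and $EN^2<\infty$. The index $i$ runs over the positive integers with $P(N\geq i)>0$, and
\begin{equation}\label{model}
P(X_1>x_1,\ldots,X_n>x_n)=\psi\Big(\sum_{i=1}^n\lambda_i\,a(x_i)\Big).
\end{equation}
Here $\psi$ is a completely monotone generator, and $a:\mathbb R\to[0,\infty]$ is continuous and nondecreasing with limits $0$ and $\infty$. The constants $\lambda_i>0$ are bounded and attain their infimum $\lambda_*$. A second sample $Y_1,Y_2,\ldots$ of size $\tilde N$ satisfies the same conditions, and all its characteristics carry a tilde.
\end{assumption}

A model is \emph{homogeneous} if all $\lambda_i=1$. Taking $a=\phi(1-F)$ shows that homogeneous models allow every continuous marginal distribution $F$ with every completely monotone generator. Multiplying $a$, $V$ and $(\lambda_i)$ by three positive constants with product one does not change the model. We call this \emph{rescaling}.

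We say that two models have the \emph{same extremes} if
\[
(X_{1:N},X_{N:N})\overset{d}{=}(Y_{1:\tilde N},Y_{\tilde N:\tilde N}).
\]
We call them \emph{equivalent} if $N\overset{d}{=}\tilde N$, their copulas coincide, and, whenever $p_n>0$, the marginal distributions of $Y_1,\ldots,Y_n$ are a permutation of those of $X_1,\ldots,X_n$. Equivalent models clearly have the same extremes, so equivalence is the strongest possible conclusion.

Given $V$, the variables $a(X_i)$ may be taken to be independent and exponential with rates $V\lambda_i$. Put
\[
A=a(X_{1:N}),\qquad B=a(X_{N:N}),\qquad \Lambda_n=\lambda_1+\cdots+\lambda_n .
\]
Then $P(X_{1:N}>x)=L(a(x))$, where $L(s)=Ee^{-sV\Lambda_N}$ is real analytic on $(0,\infty)$ with $L'<0$. If the two models have the same extremes, it follows that $\tilde a=\tau\circ a$ with $\tau=\tilde L^{-1}\circ L$. Hence
\begin{equation}\label{tau}
(\tilde A,\tilde B)\overset{d}{=}(\tau(A),\tau(B)),
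\end{equation}
where $\tau$ is a real analytic bijection of $(0,\infty)$ with $\tau'>0$.

Let $J(s,t)=P(A>s,\,B\leq t)$. For $s,r>0$,
\begin{equation}\label{J}
J(s,s+r)=E\Big[e^{-sV\Lambda_N}\prod_{i=1}^N\big(1-e^{-rV\lambda_i}\big)\Big].
\end{equation}
Let $n$ be the least value of $N$. Since $v^{n+1}e^{-sv\lambda_1}$ is bounded in $v$, we obtain, for fixed $s>0$,
\begin{equation}\label{diag}
J(s,s+r)=r^n\,p_n\lambda_1\cdots\lambda_n\,E\big[V^ne^{-sV\Lambda_n}\big]+O(r^{n+1}),\qquad r\downarrow0 .
\end{equation}

Our first lemma reduces identification to the linearity of $\tau$.

\begin{lemma}\label{linear}
Let Assumption \ref{ass} hold. If the two models have the same extremes and $\tau(s)=cs$ for some $c>0$, then they are equivalent.
\end{lemma}

\begin{proof}
After rescaling we have $\tilde a=a$ and $\tilde J=J$. By \eqref{diag}, $N$ and $\tilde N$ have the same least value $n$. Rescale the frailties against the constants so that $\Lambda_n=\tilde\Lambda_n=1$. Then \eqref{diag} and (F1) show that $v^n\mu(dv)$ and $v^n\tilde\mu(dv)$ are proportional. As $\mu$ and $\tilde\mu$ are probability laws on $(0,\infty)$, they are equal.

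Let $K$ be the function $J$ computed with $V\equiv1$. Fix $\rho>1$ and put $k(x)=K(e^x,\rho e^x)$. Then $J(e^x,\rho e^x)=Ek(x+\log V)$, and so
\[
E\big[(k-\tilde k)(x+\log V)\big]=0\qquad\text{for all }x\in\mathbb R .
\]
The bound $K(s,t)\leq\lambda_1(t-s)e^{-\lambda_1s}$ gives $k(x)=O(e^{-|x|})$, and likewise for $\tilde k$. The Fourier transform of $k-\tilde k$ is therefore real analytic. It vanishes near the origin, where the characteristic function of $\log V$ is nonzero, so it vanishes everywhere. By continuity $k=\tilde k$. Since $\rho$ was arbitrary, $K=\tilde K$, that is,
\[
\sum_m p_me^{-s\Lambda_m}\prod_{i=1}^m(1-e^{-r\lambda_i})
=\sum_m\tilde p_me^{-s\tilde\Lambda_m}\prod_{i=1}^m(1-e^{-r\tilde\lambda_i}),\qquad s,r>0 .
\]

The sequences $(\Lambda_m)$ and $(\tilde\Lambda_m)$ are strictly increasing. By (F1), for each $m$ with $p_m>0$ there is a unique $m'$ with $\tilde\Lambda_{m'}=\Lambda_m$, and
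\[
p_m\prod_{i=1}^m(1-e^{-r\lambda_i})=\tilde p_{m'}\prod_{i=1}^{m'}(1-e^{-r\tilde\lambda_i}),\qquad r>0 .
\]
Letting $r\to0$ gives $m'=m$, and letting $r\to\infty$ gives $\tilde p_m=p_m$. The exponential rate at which the product tends to one is the smallest of $\lambda_1,\ldots,\lambda_m$. Cancelling the corresponding factor and repeating, we find that $(\tilde\lambda_1,\ldots,\tilde\lambda_m)$ is a permutation of $(\lambda_1,\ldots,\lambda_m)$.
\end{proof}

The next lemma describes the minimum when the maximum is large. Its two cases can be told apart without knowing the scale.

\begin{lemma}\label{tail}
Let Assumption \ref{ass} hold, fix $s_0>0$, and put
\[
D_t(s)=\frac{P(A\leq s,\ B>t)}{P(A\leq s_0,\ B>t)} .
\]
\begin{itemize}
\item[(i)] If $v_0=0$, then $\lim_{t\to\infty}D_t(s)=s/s_0$ for every $s>0$.
\item[(ii)] If $v_0>0$, then $D_t(s)$ is bounded uniformly in $s>0$ and $t>s_0$.
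\end{itemize}
\end{lemma}

\begin{proof}
Choose $n_0\geq2$ with $p_{n_0}>0$ such that $\lambda_*$ occurs among $\lambda_1,\ldots,\lambda_{n_0}$.

(i) Let $S_n$ be the survival function of the range of independent exponential variables with rates $\lambda_1,\ldots,\lambda_n$, so that $S_1=0$ on $[0,\infty)$. By lack of memory, the range is independent of the minimum. With probability $\lambda_i/\Lambda_n$, it is distributed as the maximum of the variables other than the $i$th. Consequently, for $0\leq h\leq x$,
\begin{equation}\label{S}
S_n(x)\leq ne^{-\lambda_*x},\qquad S_{n_0}(x)\geq\tfrac12e^{-\lambda_*x},\qquad
e^{-\Lambda_nh}S_n(x-h)\leq S_n(x).
\end{equation}
The second bound holds because a specified unit of rate $\lambda_*$ fails first with probability at most $1/2$. The third holds because all units alive at a given time survive a further time $h$ with probability at least $e^{-\Lambda_nh}$.

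For $s<t$ we have $P(A\leq s,B>t)=\int_0^sq_t(u)\,du$, where
\[
q_t(u)=E\big[V\Lambda_Ne^{-uV\Lambda_N}S_N(V(t-u))\big].
\]
By \eqref{S} and the monotonicity of $S_n$, for $0\leq u\leq s$,
\begin{align*}
0\leq q_t(0)-q_t(u)&\leq E\big[Ve^{-\lambda_*Vt}\,N\Lambda_N(1-e^{-sV\Lambda_N})\big],\\
q_t(0)&\geq c\,E\big[Ve^{-\lambda_*Vt}\big],\qquad c=\tfrac12p_{n_0}\Lambda_{n_0}.
\end{align*}
Let $V_t$ be independent of $N$, with law proportional to $ve^{-\lambda_*vt}\mu(dv)$. Then
\[
\sup_{0\leq u\leq s}\Big|1-\frac{q_t(u)}{q_t(0)}\Big|\leq c^{-1}E\big[N\Lambda_N(1-e^{-sV_t\Lambda_N})\big].
\]
By (F2), $V_t\to0$ in probability. Since $E[N\Lambda_N]<\infty$, the right side tends to zero by dominated convergence. Thus $P(A\leq s,B>t)/q_t(0)\to s$, which proves (i).

(ii) The numerator of $D_t(s)$ is at most $P(B>t)\leq EN\cdot Ee^{-\lambda_*Vt}$. For the denominator, consider the event that $N=n_0$, a specified unit of rate $V\lambda_*$ exceeds $t$, and another specified unit is at most $s_0$. Its probability is at least $p_{n_0}(1-e^{-\lambda_*v_0s_0})Ee^{-\lambda_*Vt}$.
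\end{proof}

We can now treat heterogeneous samples whose frailty has zero in its support. Nothing is assumed about the support of the competing frailty.

\begin{theorem}\label{zero}
Let Assumption \ref{ass} hold with $v_0=0$. Then the two models have the same extremes if and only if they are equivalent. Moreover, whenever $a(x)$ and $a(x_0)$ are positive and finite,
\begin{equation}\label{formula}
\frac{a(x)}{a(x_0)}=\lim_{y\uparrow y^*}\frac{P(X_{1:N}\leq x,\ X_{N:N}>y)}{P(X_{1:N}\leq x_0,\ X_{N:N}>y)},
\end{equation}
where $y^*$ is the right end point of the support of $X_{N:N}$.
\end{theorem}

\begin{proof}
Formula \eqref{formula} restates Lemma \ref{tail}(i). Suppose that the extremes are the same, and define $\tilde D$ with reference point $\tau(s_0)$. By \eqref{tau},
\[
\tilde D_{\tau(t)}(\tau(s))=D_t(s)\longrightarrow s/s_0 .
\]
The limit is unbounded in $s$, so Lemma \ref{tail}(ii) forces $\tilde v_0=0$. Lemma \ref{tail}(i), applied to the second model, now gives $\tau(s)/\tau(s_0)=s/s_0$. The result follows from Lemma \ref{linear}.
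\end{proof}

For Kw-G samples under the Gumbel family, including independence, this takes the following form.

\begin{theorem}\label{kw}
Let $X_i\sim\text{Kw-G}(x,\alpha,\gamma_i;G)$ and $Y_i\sim\text{Kw-G}(x,\beta,\delta_i;H)$, with $G$ and $H$ continuous. Let their survival copulas have generators $\exp(-s^{1/\theta})$ and $\exp(-s^{1/\tilde\theta})$, where $\theta,\tilde\theta\geq1$. Suppose that $N$ and $\tilde N$ are as in Assumption \ref{ass}, and that $(\gamma_i)$ and $(\delta_i)$ are bounded and attain their infima. Then the two models have the same extremes if and only if
\begin{itemize}
\item[(i)] $\theta=\tilde\theta$ and $N\overset{d}{=}\tilde N$;
\item[(ii)] for some $c>0$, we have $1-G^\alpha=(1-H^\beta)^c$, and $(\delta_1,\ldots,\delta_n)$ is a permutation of $(c\gamma_1,\ldots,c\gamma_n)$ whenever $p_n>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumption \ref{ass} holds with $a=\{-\log(1-G^\alpha)\}^\theta$ and $\lambda_i=\gamma_i^\theta$. Conditions (i) and (ii) say that the models are equivalent. If $\theta>1$ or $\tilde\theta>1$, Theorem \ref{zero} applies.

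Otherwise $V\equiv\tilde V\equiv1$. If the extremes are the same, then \eqref{tau} and \eqref{diag} show that $N$ and $\tilde N$ have the same least value $n$, and that $e^{-s\Lambda_n/n}$ is a constant multiple of $\tau'(s)e^{-\tau(s)\tilde\Lambda_n/n}$. Integrating over $(s,\infty)$ and using $\tau(0+)=0$ gives $\Lambda_ns=\tilde\Lambda_n\tau(s)$. Now apply Lemma \ref{linear}.
\end{proof}

When $v_0>0$, the limit in \eqref{formula} involves the unknown law of $N$ and no longer gives the scale. For this case we need two algebraic lemmas.

\begin{lemma}\label{arith}
Let $n\geq2$ be an integer and $M>n$ a real number. Suppose that
\begin{equation}\label{res}
(1-y)^{n-1}(1-y^{M-n+1})=\sum_{m\in\mathcal S}c_m(1-y^{M/m})^m,\qquad 0<y<1,
\end{equation}
where $\mathcal S$ is a finite set of positive integers of the same parity as $n$, and all $c_m\neq0$. Then $n=2$ and $M=4$.
\end{lemma}

\begin{proof}
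At $y=1$, the left side vanishes to order $n$ and the $m$th term on the right vanishes to order $m$. Hence $\min\mathcal S=n$.

Distinct real powers of $y$ are linearly independent, so we may compare coefficients. The smallest positive exponent on the left is $1$, with coefficient $-(n-1)$. On the right it is $M/\max\mathcal S$. Thus $M=\max\mathcal S$ is an integer of the same parity as $n$, and $c_M=(n-1)/M$.

Every $m\in\mathcal S$ divides $M$. Otherwise, take the largest $m\in\mathcal S$ that does not. The non-integer exponent $M/m$ then occurs in exactly one term of \eqref{res}, which is impossible. In particular $n$ divides $M$, so $M\geq2n\geq4$.

Suppose that an integer $k$ with $2\leq k\leq M/2$ is coprime to $M$. On the right, $y^k$ occurs only in the term $m=M$. Since $k<M-n+1$, comparing its coefficients gives
\[
\binom{n-1}{k}=\frac{n-1}{M}\binom Mk,\qquad\text{that is,}\qquad\binom{n-2}{k-1}=\binom{M-1}{k-1}.
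\]
This is false. So Euler's totient of $M$ is at most two, and $M\in\{4,6\}$.

If $M=6$, parity gives $n=2$ and $\mathcal S=\{2,6\}$. The coefficient of $y^2$ is then $0$ on the left and $15/6$ on the right. Hence $M=4$ and $n=2$.
\end{proof}

The surviving case does occur, because
\begin{equation}\label{24}
(1-y)(1-y^3)=\tfrac14(1-y)^4+\tfrac34(1-y^2)^2 .
\end{equation}

\begin{lemma}\label{field}
Let $R$ be a polynomial with $R'(0)\neq0$, and let $c\in\mathbb C$. Then $R(z)$ and $R'(z)-cR(z^2)$ generate the field $\mathbb C(z)$ over $\mathbb C$.
\end{lemma}

\begin{proof}
By (F3), they generate $\mathbb C(u)$ for a monic polynomial $u$ with $u(0)=0$, and both are polynomials in $u$. Suppose that $d=\deg u\geq2$, and put $m=\deg R\geq d$. If $c=0$, then $d$ divides both $m$ and $m-1$, which is impossible. So $c\neq0$.

Since $R'(0)\neq0$, we have $u'(0)\neq0$. The second highest nonzero term of $u$ therefore has degree $d-l$, for some $1\leq l<d$. In every nonconstant polynomial in $u$, the degrees of the two highest nonzero terms also differ by $l$. Applied to $R'(z)-cR(z^2)$, this shows that its coefficient of $z^{2m-l}$ is nonzero. Applied to $R$, it shows that $R(z^2)$ has no term of degree strictly between $2m-2l$ and $2m$. As $\deg R'=m-1<2m-l$, we have a contradiction.
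\end{proof}

We now come to the principal result, which covers all completely monotone generators. Conditions (i)--(iii) concern only one of the two models.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, with both models homogeneous. Suppose that at least one of the following holds:
\begin{itemize}
\item[(i)] $P(N=m)>0$ for some odd $m\geq3$;
\item[(ii)] $P(N=2)=0$;
\item[(iii)] $P(V=v_0)=0$;
\item[(iv)] $N$ and $\tilde N$ are both bounded.
\end{itemize}
Then the two models have the same extremes if and only if they have the same marginal distribution, the same copula and the same distribution of the sample size.
\end{theorem}

\begin{proof}
Suppose that the extremes are the same. If $v_0=0$ or $\tilde v_0=0$, Theorem \ref{zero} applies. Otherwise, rescale the frailties against $a$ and $\tilde a$ so that $v_0=\tilde v_0=1$. Put
\[
Q(u)=\sum_{m\geq2}p_mu^m,\qquad\Phi(z,w)=EQ(z^V-w^V),\qquad T(z)=e^{-\tau(-\log z)} .
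\]
The events $\{A<B\}$ and $\{N\geq2\}$ agree almost surely. So $\Phi(e^{-s},e^{-t})=P(s<A<B\leq t)$ for $s<t$, and \eqref{tau} gives
\begin{equation}\label{Phi}
\Phi(z,w)=\tilde\Phi(T(z),T(w)),\qquad0\leq w<z\leq1,
\end{equation}
where $T(0)=0$ and $T(1)=1$. By Lemma \ref{linear}, it suffices to prove that $T(z)=z$.

\medskip\noindent\emph{Step 1: $T$ is analytic at zero.}
By the mean value theorem, $Q(z^V)-Q(z^V-w^V)$ equals $w^V$ times the value of $Q'$ at a point within $w$ of $z^V$. Since $Q'$ is continuous on $[0,1]$, (F2) gives
\[
\lim_{w\downarrow0}\frac{\Phi(z,0)-\Phi(z,w)}{Ew^V}=Q'(z),\qquad0<z\leq1 .
\]
Dividing by the same expression at $z=1$ and using \eqref{Phi}, we obtain
\begin{equation}\label{Qprime}
\frac{Q'(z)}{Q'(1)}=\frac{\tilde Q'(T(z))}{\tilde Q'(1)} .
\end{equation}

Apply \eqref{diag} to the sample sizes conditioned to be at least two. Together with \eqref{Phi} and $\tau'>0$, it shows that $Q$ and $\tilde Q$ vanish at zero to the same order $n_*\geq2$. Taking $(n_*-1)$th roots in \eqref{Qprime} gives $f(z)=\tilde f(T(z))$ for small $z>0$. Here $f$ and $\tilde f$ are analytic at zero, vanish there and have positive derivatives there. So $T=\tilde f^{-1}\circ f$ is analytic at zero, with $b=T'(0)>0$.

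If $T(z)=bz$ near zero, then this holds on $(0,1)$ by analyticity, and $T(1)=1$ gives $b=1$. Assume from now on, for a contradiction, that
\begin{equation}\label{nonlin}
T(z)=bz\,g(z),\qquad g(z)=1+\kappa z^j+O(z^{j+1}),\qquad\kappa\neq0,\quad j\geq1 .
\end{equation}

\medskip\noindent\emph{Step 2: even and odd sample sizes separate.}
Since $V\geq1$, the function $EQ(e^{-sV}-e^{-tV})$ is holomorphic when the real parts of $s$ and $t$ exceed $\log2$. Both sides of \eqref{Phi} are therefore real analytic on a small square $(0,\varepsilon)^2$, and \eqref{Phi} holds on the whole square. Interchanging $z$ and $w$ multiplies the term of sample size $m$ by $(-1)^m$. Hence the identity holds separately for the even terms and for the odd terms.

Fix a parity that occurs among the values of $\tilde N$ greater than one, and let $n$ be the least such value of that parity. Write $\sum'$ for summation over the integers $m\geq2$ of that parity. Setting $w=yz$ with $0<y<1$, we get, for small $z$,
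\begin{equation}\label{series}
{\sum_m}'p_m\int z^{mv}(1-y^v)^m\mu(dv)
={\sum_m}'\tilde p_m\int(bz)^{mv}\sum_{l\geq0}C_l(m,v,y)z^l\,\tilde\mu(dv),
\end{equation}
where $\sum_lC_lz^l=\{g(z)^v-y^vg(yz)^v\}^m$. By \eqref{nonlin}, $C_l=0$ for $0<l<j$, and
\[
C_0=(1-y^v)^m,\qquad C_j=\kappa mv(1-y^v)^{m-1}(1-y^{v+j}).
\]
Choose $\eta>0$ such that $\log g$ is analytic and bounded by one in modulus on $|z|\leq\eta$. Cauchy's inequality gives $|C_l|\leq(2e)^{mv}\eta^{-l}$ for $v\geq1$. Thus \eqref{series} converges absolutely for small $z$.

\medskip\noindent\emph{Step 3: the first nonlinear term.}
Each side of \eqref{series} has the form $\int z^\xi\nu(d\xi)$, and the two measures agree by (F1). Restrict them to $\xi<n+j+1$. On the right, $\xi=mv+l$ with $m\geq n$ and $v\geq1$. The only contribution with $l>0$ therefore comes from $m=n$, $l=j$ and $1\leq v<1+1/n$.

Let $\pi$ be the image under $v\mapsto nv+j$ of the measure $\tilde p_nnvb^{nv}\tilde\mu(dv)$ on $[1,1+1/n)$. It is nonzero, because $1$ lies in the support of $\tilde\mu$. Put
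\[
\sigma_m(d\xi)=p_mP(mV\in d\xi)-\tilde p_mb^\xi P(m\tilde V\in d\xi).
\]
Neither $\pi$ nor $\sigma_m$ depends on $y$. With $v=(\xi-j)/n$, we have on $\xi<n+j+1$
\[
{\sum_{m<n+j+1}}'(1-y^{\xi/m})^m\sigma_m(d\xi)=\kappa(1-y^v)^{n-1}(1-y^{v+j})\,\pi(d\xi).
\]
Let $\kappa c_m(\xi)$ be the density of the part of $\sigma_m$ that is absolutely continuous with respect to $\pi$. Then, for $\pi$-almost every $\xi$,
\[
(1-y^v)^{n-1}(1-y^{v+j})={\sum_{m<n+j+1}}'c_m(\xi)(1-y^{\xi/m})^m
\]
for all rational $y\in(0,1)$, and hence for all $y\in(0,1)$. Replacing $y^v$ by $y$ gives \eqref{res} with $M=n+j/v$. By Lemma \ref{arith}, $n=2$, and $v=j/2$ for $\tilde\mu$-almost every $v\in[1,3/2)$. As $1$ lies in the support of $\tilde\mu$, it follows that $j=2$ and $\tilde\mu(\{1\})>0$.

This reasoning applies to each parity that occurs. So $\tilde N$ takes no odd value greater than one, $\tilde p_2>0$, and $\tilde V$ has an atom at its left end point. The map $T^{-1}$ is also nonlinear, so the same conclusions hold for $N$ and $V$. This contradicts each of (i), (ii) and (iii).

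\medskip\noindent\emph{Step 4: bounded sample sizes.}
Under (iv), $Q$ and $\tilde Q$ are polynomials. Write $\mu_k=\mu(\{k\})$ and $Z=T(z)$. By Step 3, $j=2$, and $p_2$, $\tilde p_2$, $\mu_1$ and $\tilde\mu_1$ are positive. Fix a small $z>0$ and expand
\[
\Phi(z,w)=\sum_{k\geq0}\frac{(-1)^k}{k!}\int w^{kv}Q^{(k)}(z^v)\,\mu(dv).
\]
Expand $\tilde\Phi(Z,T(w))$ in the same way, with $T(w)^{kv}=(bw)^{kv}g(w)^{kv}$. Absolute convergence for small $w$ follows as in Step 2. Since $j=2$, the nonconstant terms of $g(w)^{kv}$ contribute only exponents of at least three. By (F1), we may equate the atoms at the exponents one and two in \eqref{Phi}. This gives
\begin{align*}
\mu_1Q'(z)&=b\,\tilde\mu_1\tilde Q'(Z),\\
\tfrac12\mu_1Q''(z)-\mu_2Q'(z^2)&=b^2\big\{\tfrac12\tilde\mu_1\tilde Q''(Z)-\tilde\mu_2\tilde Q'(Z^2)\big\}.
\end{align*}

Regard these as identities in the field of meromorphic germs at zero. By Lemma \ref{field} with $R=Q'$, the left sides generate $\mathbb C(z)$. Likewise, the right sides generate $\mathbb C(Z)$. Hence $\mathbb C(Z)=\mathbb C(z)$, and $T$ is a M\"obius transformation: $T(z)=bz/(1+cz)$. Since $j=2$, the coefficient of $z^2$ in $T$ vanishes, so $c=0$. This contradicts \eqref{nonlin} and completes the proof.
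\end{proof}

\begin{remark}
Condition (i) holds for the geometric and logarithmic distributions, and for the zero-truncated Poisson and negative binomial distributions. Condition (ii) holds for every fixed sample size of at least three. Replacing $X_i$ and $Y_i$ by $-X_i$ and $-Y_i$ gives Theorem \ref{main} for two samples whose copulas, rather than survival copulas, are Archimedean.
\end{remark}

The following counterexample shows that the joint law cannot be replaced by the two separate laws, even for i.i.d.\ samples.

\begin{counterexample}\label{cex1}
Let $N$ be geometric with probability generating function $\Pi(u)=u/(2-u)$, and let the $X_i$ be i.i.d.\ with a continuous distribution $F$. Put $h(u)=u+\varepsilon u(1-u)(1-2u)$ with $\varepsilon=1/22$. This is an increasing bijection of $[0,1]$, and $h(1-u)=1-h(u)$.

The Taylor coefficients of $1/(2-h)$ satisfy $c_0=1/2$ and
\[
2c_n=(1+\varepsilon)c_{n-1}-3\varepsilon c_{n-2}+2\varepsilon c_{n-3},\qquad n\geq1,
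\]
with $c_{-1}=c_{-2}=0$. By induction, $c_n\geq c_{n-1}/4>0$. Thus $\tilde\Pi=\Pi\circ h=2/(2-h)-1$ has nonnegative coefficients. It has no singularity on $[0,1]$, so its radius of convergence exceeds one by Pringsheim's theorem. It is therefore the generating function of a positive sample size $\tilde N$ with finite variance.

Let the $Y_i$ be i.i.d.\ with distribution $\tilde F=h^{-1}\circ F$. Then
\[
\tilde\Pi(\tilde F)=\Pi(F),\qquad\tilde\Pi(1-\tilde F)=\Pi(1-F).
\]
So the two maxima have the same law, and so do the two minima. Yet both the marginal distributions and the laws of the sample sizes differ.
\end{counterexample}

The exceptional identity \eqref{24} reflects a real phenomenon. Once negative dependence is allowed, there are different models with the same extremes.

\begin{counterexample}\label{cex2}
Let $N\equiv2$, and let $(X_1,X_2)$ satisfy \eqref{model} with $\lambda_1=\lambda_2=1$ and
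\[
\psi(s)=\frac{\log(1+ce^{-s})}{\log(1+c)},\qquad c>0 .
\]
This generates the Frank copula with negative dependence. It is convex but not completely monotone.

Put $\omega=\arctan\sqrt c$ and $\bar F_0(x)=\omega^{-1}\arctan(\sqrt c\,e^{-a(x)})$, which is a continuous survival function. For $x<y$, write $z=e^{-a(x)}$ and $w=e^{-a(y)}$. The addition formula for the cosine gives
\begin{align*}
P(X_{1:2}>x,\ X_{2:2}\leq y)&=\frac1{\log(1+c)}\log\frac{(1+cz^2)(1+cw^2)}{(1+czw)^2}\\
&=\tilde\Pi\big(\bar F_0(x)-\bar F_0(y)\big),\qquad
\tilde\Pi(u)=\frac{\log\cos(\omega u)}{\log\cos\omega}.
\end{align*}
The function $-\log\cos$ has nonnegative Taylor coefficients, and $\omega<\pi/2$. So $\tilde\Pi$ is the generating function of an even sample size $\tilde N$ with finite variance. The Frank pair thus has exactly the same extremes as an i.i.d.\ sample of size $\tilde N$ with survival function $\bar F_0$.
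\end{counterexample}

\begin{remark}\label{open}
For homogeneous models under Assumption \ref{ass}, Theorem \ref{main} leaves one configuration undecided. In it, both sample sizes are supported on $\{1,2,4,6,\ldots\}$ with positive mass at two, at least one of them is unbounded, and both frailties have an atom at their left end point. We do not know whether identification can fail there for completely monotone generators.
\end{remark}

\section{Applications}\label{s4}

We describe two uses of the results.

\subsection{Biostatistics}

In latent activation models \cite{Cooner}, a patient carries an unobserved number $N\geq1$ of causes with activation times $X_1,\ldots,X_N$. A frailty shared within the patient makes these times dependent. Suppose that the model is homogeneous and that only the first activation time is recorded, with continuous survival function $\bar S$. Every choice of $V$ and $N$ then fits, since we may take $a=L^{-1}\circ\bar S$. Conclusions about the number of causes or their dependence must come from further assumptions or covariates.

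If the last activation time is also recorded, then under the conditions of Theorem \ref{main} all three components are identified. When $v_0=0$, formula \eqref{formula} gives $a$ up to a constant, and hence gives the ratio $B/A$ for each patient. The frailty cancels from this ratio. Given $N=n$ and $V=1$, the variable $A$ is exponential with rate $n$, and $B-A$ is an independent sum of independent exponentials with rates $1,\ldots,n-1$. Therefore
\[
P\Big(\frac{a(X_{N:N})}{a(X_{1:N})}\leq1+c\Big)=\sum_{n\geq1}p_n\prod_{k=1}^{n-1}\frac{kc}{kc+n},\qquad c>0 .
\]
A proposed law for the number of causes thus has an observable consequence that involves no parametric form for the frailty or the baseline.

\subsection{Discrimination between models}

By Counterexample \ref{cex1}, no measure that compares only the laws of the two minima and the laws of the two maxima can separate all models. This includes every measure based on univariate stochastic orders between these extremes. Consider instead
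\[
\Delta=\sup_{x<y}\big|P(X_{1:N}>x,\ X_{N:N}\leq y)-P(Y_{1:\tilde N}>x,\ Y_{\tilde N:\tilde N}\leq y)\big| .
\]
It vanishes exactly when the models have the same extremes. Under the conditions of Theorem \ref{zero}, \ref{kw} or \ref{main}, it therefore vanishes exactly when they are equivalent. Given independent replications of the two extremes from each model, the empirical version of $\Delta$ converges to $\Delta$ almost surely, by the bivariate Glivenko--Cantelli theorem. Under these conditions, any difference in marginal distribution, dependence or sample size is eventually detected, without a single sample size being recorded.

\section{Concluding remarks}\label{s5}

For homogeneous samples with a completely monotone Archimedean generator and a sample size of finite variance that is not identically one, the joint law of the random minimum and maximum determines the whole model, except possibly in the configuration of Remark \ref{open}. For frailties with zero in their support, it also determines the heterogeneity allowed by Assumption \ref{ass}.

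Besides Remark \ref{open}, three questions remain. The finite variance of $N$ is used in Lemma \ref{tail}, and we do not know whether the theorems need it. Our heterogeneous results do not cover Kw-G samples with unequal first shape parameters, or with unequal second shape parameters under a general generator. Finally, \eqref{formula} relies on the far tail of the maximum, and the rates at which the three components can be estimated are still to be found.

\begin{thebibliography}{99}

\bibitem{AB} Abbring, J.H. and van den Berg, G.J. (2007). The unobserved heterogeneity distribution in duration analysis. \emph{Biometrika} 94, 87--99.

\bibitem{Bart} Bartoszewicz, J. (2001). Stochastic comparisons of random minima and maxima from life distributions. \emph{Statistics \& Probability Letters} 55, 107--112.

\bibitem{CLX} Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. \emph{Quantitative Economics} 15.

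\bibitem{Cooner} Cooner, F., Banerjee, S., Carlin, B.P. and Sinha, D. (2007). Flexible cure rate modeling under latent activation schemes. \emph{Journal of the American Statistical Association} 102, 560--572.

\bibitem{CC} Cordeiro, G.M. and de Castro, M. (2011). A new family of generalized distributions. \emph{Journal of Statistical Computation and Simulation} 81, 883--898.

\bibitem{DB} Das, S. and Balakrishnan, N. (2025). Ordering results for random maxima and minima from two dependent Kumaraswamy generalized distributed samples. arXiv:2508.14855.

\bibitem{ER} Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49, 403--409.

\bibitem{FL} Freyberger, J. and Larsen, B.J. (2022). Identification in ascending auctions, with an application to digital rights management. \emph{Quantitative Economics} 13.

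\bibitem{Hlib} Hlibiciuc, A. (2026). Latent bivariate laws from pairwise min--max: identification and reconstruction. arXiv:2612.15757.

\bibitem{Honore} Honor\'e, B.E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60, 241--246.

\bibitem{Kim} Kimberling, C.H. (1974). A probabilistic interpretation of complete monotonicity. \emph{Aequationes Mathematicae} 10, 152--164.

\bibitem{MO} Marshall, A.W. and Olkin, I. (1988). Families of multivariate distributions. \emph{Journal of the American Statistical Association} 83, 834--841.

\bibitem{Sch} Schinzel, A. (2000). \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press.

\bibitem{SW} Shaked, M. and Wong, T. (1997). Stochastic comparisons of random minima and maxima. \emph{Journal of Applied Probability} 34, 420--425.

\bibitem{Song} Song, U. (2004). Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper, University of British Columbia.

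\end{thebibliography}

\end{document}
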